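# A Short Proof of the Optimal Sampling Weights for Signal Power Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Romero and López-Valcarce designed compression matrices for estimating the power of a Gaussian signal in noise of unknown power. Their designs rest on explicit solutions of two relaxed problems, one for low and one for high signal-to-noise ratio (SNR), stated for frequency bins with distinct SNR values. We prove the low-SNR theorem, with its thresholds and with uniqueness, by writing the loss of any competing solution as a square plus a sum of nonnegative products. No multipliers, derivatives or external results are used. The same sum proves the high-SNR theorem whenever its objective is defined on the whole feasible set. In the only remaining case, no minimizer exists.**

***Index Terms*—Sampler design, power estimation, bounded designs, variance inequalities.**

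## I. Introduction

This paper concerns the choice of $K$ out of $L$ frequency bins from which to estimate the power of a signal with known spectral shape. The question arises in spectrum sensing, where a receiver may have to work below the Nyquist rate. For unknown noise power, Romero and López-Valcarce [1] relax the choice to a vector of weights between zero and one. Their main result, [1, Th. 1], gives the optimal weights at low SNR when the bins have distinct SNR values: a block of intermediate bins is discarded, and explicit thresholds locate this block. A companion result, [1, Th. 2], covers high SNR.

The proof sketched in [1] starts from the Karush-Kuhn-Tucker (KKT) conditions. It sorts their solutions into two families, shows that the zero weights are adjacent, places the fractional weights, and establishes existence and uniqueness of a threshold index. The proof of the second theorem is omitted there. We are not aware of a complete published proof of either statement.

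The closest other work is on experimental designs with bounded weights [2]–[4], since the low-SNR objective is the determinant criterion for straight-line regression. Such designs are characterized by an equivalence theorem based on directional derivatives [4], of which [5, Th. 2] is a version for finite sets. For a covariate with a density, Reuter and Schwabe [6, Sec. 4] deduce that the optimal design discards an interval centered at the design mean. That centering condition also underlies our proof. Reaching [1, Th. 1] by this route takes the equivalence theorem, and then still requires the discrete thresholds and the uniqueness of the weights.

We borrow two further ideas. The polynomial $(x-a)(x-b)$ is the usual tool for the Bhatia-Davis variance inequality [7]; see [8] for extensions. The termwise comparison of two weight vectors is the argument behind the Neyman-Pearson lemma and the bathtub principle [9, Th. 1.14].

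Our contribution is to replace both the KKT analysis and the equivalence theorem by one identity. The thresholds of [1] turn out to be the centering condition in different notation. Under this condition, the loss of any competitor is visibly positive, which gives existence, optimality and uniqueness together.

Sec. II sets the notation and proves the only lemma. Sec. III proves the two theorems. Sec. IV writes out the identities in a small case, and Sec. V concludes.

## II. Problem Formulation

In [1], the power $\alpha^2$ is estimated from $\boldsymbol y=\boldsymbol\Phi(\alpha\boldsymbol s+\sigma\boldsymbol w)$, where $\boldsymbol\Phi\in\mathbb C^{K\times L}$ is the compression matrix and $\boldsymbol s,\boldsymbol w$ are independent stationary Gaussian vectors with known covariances. For unknown $\sigma^2$, the minimization of the Cramér-Rao bound is relaxed there to the two problems below, which are our starting point.

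Let $1\le K<L$ and $D=L-K$; for $K=L$ there is no compression and nothing to choose. Let $0\le\lambda_1<\cdots<\lambda_L$, and let $\boldsymbol\lambda$ and $\boldsymbol\lambda^2$ have entries $\lambda_j$ and $\lambda_j^2$. A vector $\boldsymbol p\in[0,1]^L$ is *feasible* if its entries sum to $K$. Over feasible vectors, the problems are

$$
\text{maximize}\quad f(\boldsymbol p)=K\boldsymbol p^T\boldsymbol\lambda^2-(\boldsymbol p^T\boldsymbol\lambda)^2, \tag{1}
$$

$$
\text{minimize}\quad g(\boldsymbol p)=\frac{(\boldsymbol p^T\boldsymbol\lambda)^2}{\boldsymbol p^T\boldsymbol\lambda^2}. \tag{2}
$$

The $\lambda_j$ are the sorted spectral SNR values in (1), and their sorted reciprocals in (2).

For $0\le i\le K$, define the feasible vector

$$
\boldsymbol v_i=[\,\underbrace{1\cdots1}_{i}\ \ \underbrace{0\cdots0}_{D}\ \ \underbrace{1\cdots1}_{K-i}\,]^T .
$$

For $1\le i\le K$, following [1], put

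$$
m[i]=\frac{\lambda_i+\lambda_{i+D}}2,\qquad
\mathcal I_1[i]=\{1,\dots,i-1\}\cup\{i+D+1,\dots,L\},
$$

$$
\bar\beta_r[i]=\frac1K\sum_{j\in\mathcal I_1[i]}\lambda_j^r\qquad(r=1,2).
$$

The ones of $\boldsymbol v_i$ occupy $\mathcal I_1[i]\cup\{i\}$, and those of $\boldsymbol v_{i-1}$ occupy $\mathcal I_1[i]\cup\{i+D\}$. Thus $\delta\boldsymbol v_i+(1-\delta)\boldsymbol v_{i-1}$ equals $1$ on $\mathcal I_1[i]$, $\delta$ at $i$, $1-\delta$ at $i+D$, and $0$ elsewhere. This vector and $\boldsymbol v_i$ are the two forms of solution in [1]. The next lemma compares them with any competitor.

**Lemma 1.** *Suppose that $\boldsymbol p^\star$ and $c$ satisfy one of the following conditions:*

- *(A) $\boldsymbol p^\star=\boldsymbol v_i$ and $m[i]\le c\le m[i+1]$, where $1\le i<K$;*
- *(B) $\boldsymbol p^\star=\delta\boldsymbol v_i+(1-\delta)\boldsymbol v_{i-1}$ and $c=m[i]$, where $1\le i\le K$ and $0\le\delta\le1$.*

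*For a feasible $\boldsymbol p\ne\boldsymbol p^\star$, put $\boldsymbol d=\boldsymbol p^\star-\boldsymbol p$ and $R=\boldsymbol d^T\boldsymbol\lambda^2-2c\,\boldsymbol d^T\boldsymbol\lambda$. Then $R\ge0$, and $R$ and $\boldsymbol d^T\boldsymbol\lambda$ are not both zero.*

*Proof:* Choose $a,b$ with $a+b=2c$ as follows. In case (A), take $a\in[\lambda_i,\lambda_{i+1}]$ and $b\in[\lambda_{i+D},\lambda_{i+D+1}]$, which is possible because such sums fill $[2m[i],2m[i+1]]$. In case (B), take $a=\lambda_i$ and $b=\lambda_{i+D}$. Since $\sum_jd_j=0$,

$$
R=\sum_{j=1}^L d_j(\lambda_j-a)(\lambda_j-b). \tag{3}
$$

If $a<\lambda_j<b$, then $p_j^\star=0$ and $d_j\le0$. If $\lambda_j\notin[a,b]$, then $p_j^\star=1$ and $d_j\ge0$. Hence every term of (3) is nonnegative.

If $R=0$, then $d_j=0$ unless $\lambda_j\in\{a,b\}$. Being nonzero with zero sum, $\boldsymbol d$ then consists of two opposite entries at distinct values of $\lambda_j$, so $\boldsymbol d^T\boldsymbol\lambda\ne0$. ∎

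## III. Samplers for Unknown Noise Power

In each regime, we check that the stated solution satisfies (A) or (B), with $c$ a suitable mean of the $\lambda_j$, and then expand a square.

### A. Low SNR Regime

For $1\le i\le K$, the thresholds of [1] are

$$
\gamma_0[i]=m[i]-\frac{\lambda_{i+D}}K,\qquad
\gamma_1[i]=m[i]-\frac{\lambda_i}K,\qquad
\gamma_2[i]=m[i+1]-\frac{\lambda_i}K .
$$

The value $m[K+1]$ is left undefined in [1]. We read it as $+\infty$, so that the search for $i_0$ below stops at $K$ at the latest.

**Theorem 1** ([1, Th. 1]). *Assume $1\le K<L$ and $0\le\lambda_1<\cdots<\lambda_L$. Denote by $i_0$ the first $i\in\{1,\dots,K\}$ with $\bar\beta_1[i]\le\gamma_2[i]$. The unique feasible maximizer of $f$ is*

$$
\boldsymbol p^\star=
\begin{cases}
\boldsymbol v_{i_0}&\text{if }\bar\beta_1[i_0]\ge\gamma_1[i_0],\\
\delta\boldsymbol v_{i_0}+(1-\delta)\boldsymbol v_{i_0-1}&\text{otherwise,}
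\end{cases}
$$

*with $\delta=(\bar\beta_1[i_0]-\gamma_0[i_0])/(\gamma_1[i_0]-\gamma_0[i_0])$ in the second case.*

*Proof:* Let $\mu_i=\boldsymbol v_i^T\boldsymbol\lambda/K$ be the mean of the values selected by $\boldsymbol v_i$. By the definitions,

$$
\begin{aligned}
\bar\beta_1[i]-\gamma_0[i]&=\mu_{i-1}-m[i],\\
\bar\beta_1[i]-\gamma_1[i]&=\mu_i-m[i],\\
\bar\beta_1[i]-\gamma_2[i]&=\mu_i-m[i+1].
\end{aligned} \tag{4}
$$

At the two ends,

$$
\mu_0\ge\lambda_{D+1}>m[1],\qquad \mu_K\le\lambda_K<m[K]. \tag{5}
$$

Write $i=i_0$ and $c=\boldsymbol p^{\star T}\boldsymbol\lambda/K$. By (4), $i$ is the first index with $\mu_i\le m[i+1]$. Hence $\mu_{i-1}>m[i]$, where (5) covers $i=1$. The two cases of the theorem are as follows.

- If $\mu_i\ge m[i]$, then $i<K$ by (5), and $c=\mu_i\in[m[i],m[i+1]]$. This is (A).
- If $\mu_i<m[i]$, then $\delta=(\mu_{i-1}-m[i])/(\mu_{i-1}-\mu_i)\in(0,1)$, and $c=\delta\mu_i+(1-\delta)\mu_{i-1}=m[i]$. This is (B).

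For any feasible $\boldsymbol p\ne\boldsymbol p^\star$, Lemma 1 therefore gives

$$
\begin{aligned}
f(\boldsymbol p^\star)-f(\boldsymbol p)
&=K\boldsymbol d^T\boldsymbol\lambda^2-(Kc)^2+(Kc-\boldsymbol d^T\boldsymbol\lambda)^2\\
&=KR+(\boldsymbol d^T\boldsymbol\lambda)^2>0.\qquad\blacksquare
\end{aligned} \tag{6}
$$

The inequality $R\ge0$ is the first-order condition that the KKT system and the equivalence theorem also express. Here it is only checked at one explicit vector. Because (6) is strict, no other solutions of that condition need to be classified. The number of fractional weights, their positions and the adjacency of the zeros all follow without separate arguments.

### B. High SNR Regime

For $1\le i\le K$, the thresholds of [1] are now

$$
\zeta_1[i]=\frac{\bar\beta_2[i]}{m[i]}-\frac{\lambda_i}K\left[1-\frac{\lambda_i}{m[i]}\right],\qquad
\zeta_2[i]=\frac{\bar\beta_2[i]}{m[i]}+\frac{\lambda_{i+D}}K\left[1-\frac{\lambda_i}{m[i]}\right].
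$$

A feasible vector has at least $K$ nonzero entries, so $\boldsymbol p^T\boldsymbol\lambda$ and $\boldsymbol p^T\boldsymbol\lambda^2$ are positive whenever $K\ge2$ or $\lambda_1>0$.

The remaining case, $K=1$ and $\lambda_1=0$, is formally allowed in [1, Th. 2] but must be excluded. There the stated solution is $\boldsymbol v_1$, at which $g$ is $0/0$. Moreover, $g$ is positive wherever it is defined, while $g((1-\epsilon)\boldsymbol v_1+\epsilon\boldsymbol v_0)=\epsilon$ for $0<\epsilon\le1$, so no minimizer exists. This case does not arise when the signal and noise spectra are positive.

**Theorem 2** ([1, Th. 2]). *Assume $1\le K<L$ and $0\le\lambda_1<\cdots<\lambda_L$, with $\lambda_1>0$ if $K=1$. Denote by $i_0$ the last $i\in\{1,\dots,K\}$ with $\bar\beta_1[i]<\zeta_2[i]$. This index exists, and the unique feasible minimizer of $g$ is*

$$
\boldsymbol p^\star=
\begin{cases}
\boldsymbol v_{i_0}&\text{if }\bar\beta_1[i_0]\le\zeta_1[i_0],\\
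\delta\boldsymbol v_{i_0}+(1-\delta)\boldsymbol v_{i_0-1}&\text{otherwise,}
\end{cases}
$$

*with $\delta=(\zeta_2[i_0]-\bar\beta_1[i_0])/(\zeta_2[i_0]-\zeta_1[i_0])$ in the second case.*

*Proof:* Let $\nu_i=\boldsymbol v_i^T\boldsymbol\lambda^2/\boldsymbol v_i^T\boldsymbol\lambda$. This is a weighted mean of the values selected by $\boldsymbol v_i$, so $\nu_0>m[1]$ and $\nu_K<m[K]$, as in (5). The definitions and the relation $m[i]-\lambda_i=\lambda_{i+D}-m[i]$ give

$$
\begin{aligned}
Km[i]\,(\zeta_1[i]-\bar\beta_1[i])&=\boldsymbol v_i^T(\boldsymbol\lambda^2-m[i]\boldsymbol\lambda),\\
Km[i]\,(\zeta_2[i]-\bar\beta_1[i])&=\boldsymbol v_{i-1}^T(\boldsymbol\lambda^2-m[i]\boldsymbol\lambda).
\end{aligned} \tag{7}
$$

Thus $i_0$ is the last index $i$ with $\nu_{i-1}>m[i]$, and it exists because $i=1$ qualifies. Write $i=i_0$, $s=\boldsymbol p^{\star T}\boldsymbol\lambda$ and $c=\boldsymbol p^{\star T}\boldsymbol\lambda^2/s$.

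- If $\bar\beta_1[i]\le\zeta_1[i]$, then $c=\nu_i\ge m[i]$ by (7). Hence $i<K$, and the maximality of $i$ gives $\nu_i\le m[i+1]$. This is (A).
- Otherwise $\zeta_1[i]<\bar\beta_1[i]<\zeta_2[i]$, so $\delta\in(0,1)$ and $\delta\zeta_1[i]+(1-\delta)\zeta_2[i]=\bar\beta_1[i]$. Adding the lines of (7) with weights $\delta$ and $1-\delta$ gives $c=m[i]$. This is (B).

Now $g(\boldsymbol p^\star)=s/c>0$. For any feasible $\boldsymbol p\ne\boldsymbol p^\star$, Lemma 1 gives

$$
\begin{aligned}
\boldsymbol p^T\boldsymbol\lambda^2\,\big[g(\boldsymbol p)-g(\boldsymbol p^\star)\big]
&=(s-\boldsymbol d^T\boldsymbol\lambda)^2-\frac sc\,(cs-\boldsymbol d^T\boldsymbol\lambda^2)\\
&=\frac sc\,R+(\boldsymbol d^T\boldsymbol\lambda)^2>0.\qquad\blacksquare
\end{aligned} \tag{8}
$$

The two sets of thresholds thus describe a single rule, which centers the discarded interval at a mean of the retained values. The mean has weights $p_j^\star$ in (1) and weights $p_j^\star\lambda_j$ in (2).

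## IV. Numerical Example

Take $L=5$, $K=3$ and $\boldsymbol\lambda=[1,2,3,4,5]^T$, so that $(m[1],m[2],m[3])=(2,3,4)$.

For problem (1), $(\mu_0,\mu_1,\mu_2)=(4,10/3,8/3)$. Hence $i_0=2$, $\delta=1/2$ and $\boldsymbol p^\star=[1,\tfrac12,0,\tfrac12,1]^T$. With $a=2$ and $b=4$, equations (3) and (6) state that every feasible $\boldsymbol p$ satisfies

$$
27-f(\boldsymbol p)=9(1-p_1)+3p_3+9(1-p_5)+(9-\boldsymbol p^T\boldsymbol\lambda)^2 .
$$

For problem (2) with the same $\boldsymbol\lambda$, $(\nu_0,\nu_1,\nu_2)=(25/6,21/5,15/4)$. Hence $i_0=2$ and $\boldsymbol p^\star=[1,1,0,0,1]^T$. With $a=11/4$ and $b=19/4$, equations (3) and (8) become

$$
\begin{aligned}
\boldsymbol p^T\boldsymbol\lambda^2\left[g(\boldsymbol p)-\tfrac{32}{15}\right]
={}&\tfrac2{15}\big[105(1-p_1)+33(1-p_2)+7p_3+15p_4+9(1-p_5)\big]\\
&+(8-\boldsymbol p^T\boldsymbol\lambda)^2 .
\end{aligned}
$$

In each case, the optimal value and the unique optimizer can be read from the identity.

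## V. Conclusions

For distinct spectral coefficients, the solution of the relaxed low-SNR problem of [1] follows from the sign pattern in (3) and the expansion of one square in (6). The same two steps solve the relaxed high-SNR problem, except when $K=1$ and $\lambda_1=0$, where it has no solution. Both arguments give the exact thresholds and the uniqueness of the optimal weights by elementary algebra alone.

## References

[1] D. Romero and R. López-Valcarce, "Nearly-optimal compression matrices for signal power estimation," in *IEEE Int. Workshop Signal Process. Adv. Wireless Commun.*, 2014.

[2] H. P. Wynn, "Optimum designs for finite populations sampling," in *Statistical Decision Theory and Related Topics II*, Academic Press, 1977.

[3] V. V. Fedorov, "Optimal design with bounded density: Optimization algorithms of the exchange type," *J. Statist. Plann. Inference*, vol. 22, pp. 1–13, 1989.

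[4] M. Sahm and R. Schwabe, "A note on optimal bounded designs," in *Optimum Design 2000*, Kluwer, 2001.

[5] M. Yang, W. Zheng, J. Stufken, M.-C. Chang, T. Tian, and X. Wang, "Nearly optimal subdata selection," arXiv:2604.23930, 2026.

[6] T. Reuter and R. Schwabe, "Optimal subsampling design for polynomial regression in one covariate," arXiv:2301.03295, 2023.

[7] R. Bhatia and C. Davis, "A better bound on the variance," *Amer. Math. Monthly*, vol. 107, pp. 353–357, 2000.

[8] T. Lim and R. J. McCann, "Geometrical bounds for the variance and recentered moments," arXiv:2001.11851, 2020.

[9] E. H. Lieb and M. Loss, *Analysis*, 2nd ed., American Mathematical Society, 2001.
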